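\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\BR}{\underline{\mathrm{R}}}
\newcommand{\Tmat}{\mathcal{T}_{\mathrm{mat}}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\lc}{lc}
\DeclareMathOperator{\poly}{poly}

\begin{document}
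\title{Sample-Optimal Rank-1 Matrix Sensing in\\ Rectangular Matrix Multiplication Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rank-$1$ matrix sensing asks for an unknown $d\times d$ matrix $W_*$ of rank $k$, given the numbers $x_i^\top W_*y_i$ for independent Gaussian vectors $x_i,y_i$. Deng, Li and Song \cite{dls23} gave an iterative algorithm whose cost is polynomial in $d$, $k$ and the condition number $\kappa$. We improve both of their bounds and determine the exponent of the best possible cost per iteration.
\begin{itemize}
\item The sample complexity drops from $\wt O(\kappa^2k^3(d+k^2))$ per iteration to $O(dk)$ in total. This optimal order was previously known for slower algorithms.
\item The time per iteration drops from $\wt O(\kappa^2d^2k^4(d+k^2))$ to $\wt O(\Tmat(dk,d,k))$, where $\Tmat(dk,d,k)$ is the cost of multiplying a $dk\times d$ matrix by a $d\times k$ matrix. With current multiplication bounds this is $d^{2+o(1)}k$, almost linear in the input size, for all $k\le d^{0.618}$.
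\item Every algorithm with relative error $d^{-20}$ must read $d^2k$ input entries. At every rank $k=d^a$, every algebraic procedure that shrinks the error of a warm start by a constant factor needs $\Tmat(dk,d,k)^{1-o(1)}$ time. Both lower bounds allow any number of samples.
\end{itemize}
\end{abstract}

\section{Introduction}

In matrix sensing, a low-rank matrix has to be reconstructed from far fewer linear measurements than it has entries. The problem is the matrix analogue of compressive sensing \cite{rfp10}. We are given $A_1,\dots,A_m\in\R^{d\times d}$ and
\begin{align*}
b_i=\tr[A_i^\top W_*],\qquad i\in[m],
\end{align*}
and we look for the matrix $W_*\in\R^{d\times d}$, which has rank $k$.

This paper concerns the rank-$1$ Gaussian model of \cite{zjd15,cz15}. Here $A_i=x_iy_i^\top$, and all $x_i,y_i\sim\N(0,I_d)$ are independent. A measurement is stored in $2d+1$ numbers, so an instance with the optimal $m=\Theta(dk)$ has size $\Theta(d^2k)$. At this sample size, however, the restricted isometry property (RIP) fails, and the usual analyses of fast algorithms do not apply.

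Earlier guarantees therefore lose in at least one resource. Deng, Li and Song \cite{dls23} state that alternating minimization succeeds with $m=\wt O(\epsilon^{-2}(d+k^2))$ fresh samples and $\wt O(md^2k)$ time per iteration. They require $\epsilon\le 0.001/(k^{1.5}\kappa)$, where $\kappa$ is the condition number of $W_*$. The methods known to work with $O(dk)$ samples solve a semidefinite program \cite{cz15}, or form and decompose a dense $d\times d$ matrix in each iteration \cite{fs19}. We ask how much time is necessary and sufficient at the optimal sample size.

\subsection{Our Result}

Time is counted in exact arithmetic operations and comparisons. We write $\Tmat(n_1,n_2,n_3)$ for the cost of multiplying an $n_1\times n_2$ matrix by an $n_2\times n_3$ matrix.

\begin{theorem}[Informal, combination of Theorems~\ref{thm:conv}, \ref{thm:good} and \ref{thm:cost}]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $1\le k\le d$ and $m=Cdk$. With probability at least $1-e^{-dk}$ over the measurement vectors, the following holds for all $W_*$ of rank at most $k$, all $e\in\R^m$ and all $\epsilon_0,\delta\in(0,0.1)$.

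Given $b_i=x_i^\top W_*y_i+e_i$, Algorithm~\ref{alg:main} runs $T=\lceil\log_4(1/\epsilon_0)\rceil$ iterations, each in time
\begin{align*}
O(\Tmat(dk,d,k)\cdot\log(dT/\delta)).
\end{align*}
It outputs a matrix $W$ of rank at most $k$ that, with probability at least $1-\delta$, satisfies
\begin{align*}
\|W-W_*\|_F\le\epsilon_0\|W_*\|_F+C\|e\|_1/m.
\end{align*}
\end{theorem}

Taking $e=0$ and dividing $\epsilon_0$ by $\sqrt k\|W_*\|$ gives $\|W-W_*\|\le\epsilon_0$, the formal guarantee of \cite{dls23}. The recent multiplication bounds of \cite{uzn26,abz26} give (Corollary~\ref{cor:exp})
\begin{align*}
\Tmat(dk,d,k)\le d^{2+o(1)}k\ \text{ for }k\le d^{0.618},\qquad \Tmat(dk,d,k)\le d^{2.125+o(1)}k\ \text{ for all }k.
\end{align*}
These preprints are used only to evaluate exponents. The older bound of \cite{vxxz24} already gives $d^{2+o(1)}k$ for $k\le d^{0.321}$.

Table~\ref{tab:cmp} lists earlier bounds. The closest is \cite{fs19}, whose iteration costs $O(d^3k)$ with schoolbook multiplication, against $\wt O(d^2k^2)$ here. If both algorithms use the bounds of \cite{uzn26,abz26}, our exponent is smaller for every $k=d^a$ with $a<1$.

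\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Reference & Samples & Time\\
\hline
\cite{dls23} & $\wt O(\kappa^2k^3(d+k^2))$ & $\wt O(\kappa^2d^2k^4(d+k^2))$\\
\cite{sh17} (model $x_i=y_i$) & $\wt O(dk^2)$ & $\wt O(d^2k^3)$\\
\cite{mcr26} & $O(dk\log d)$ & landscape guarantee\\
\cite{cz15} & $O(dk)$ & semidefinite program\\
\cite{fs19} & $O(dk)$ & $\wt O(\Tmat(d,dk,d))$ plus $d\times d$ SVDs\\
Theorem~\ref{thm:main} & $O(dk)$ & $\wt O(\Tmat(dk,d,k))$\\
\hline
\end{tabular}
\caption{Guarantees for accuracy $1/\poly(d)$. The time for \cite{fs19} is that of a direct implementation.}\label{tab:cmp}
\end{table}

Our second result gives matching lower bounds.

\begin{theorem}[Informal, combination of Theorem~\ref{thm:read} and Corollary~\ref{cor:tight}]\label{thm:lower}
The following hold for noiseless Gaussian rank-$1$ measurements and every $m$.
\begin{itemize}
\item Part 1. An algorithm with relative error $d^{-20}$ needs at least $dk$ samples and must read at least $d^2k$ input entries.
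\item Part 2. Let $k=\lceil d^a\rceil$ for a fixed $a\in(0,1]$. A randomized algebraic computation tree that shrinks the error of a warm start by a constant factor needs $\Tmat(dk,d,k)^{1-o(1)}$ time. This holds even if $\kappa\le2$ and the warm start is promised to be arbitrarily accurate.
\end{itemize}
\end{theorem}

For $k\le d^{0.618}$ and accuracy $d^{-20}$, our total running time is thus optimal among all algorithms, up to a factor $d^{o(1)}$. At larger ranks, a polynomially faster iteration exists if and only if rectangular matrix multiplication can be made polynomially faster. Part 2 also covers exact solvers. Its model allows $+,-,\times,\div$ and comparisons, which is all that Algorithm~\ref{alg:main} uses. Part 2 makes no claim about algorithms that promise only a fixed positive error.

\subsection{Related Work}

\paragraph{Matrix Sensing}
Zhong, Jain and Dhillon \cite{zjd15} analyzed alternating minimization for rank-$1$ Gaussian measurements, and \cite{dls23} builds on their analysis. Cai and Zhang \cite{cz15} proved an $\ell_1/\ell_2$ substitute for RIP and deduced convex recovery from $O(dk)$ samples. Their property is Part 1 of our Definition~\ref{def:good}. Under the same property, Foucart and Subramanian \cite{fs19} obtained linear convergence with no dependence on $\kappa$, and with the same noise term as ours. Their iteration uses two exact truncated SVDs, at ranks that are large multiples of $k$. Scaled subgradient methods converge quickly from a good initialization \cite{tmc21}. McRae \cite{mcr26} recently showed that factored least squares has a benign landscape with $O(dk\log d)$ samples.

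\paragraph{Hard Thresholding and Sketching}
Our outer loop is the singular value projection method of Jain, Meka and Dhillon \cite{jmd10}, applied to the Huber loss \cite{hub64}. Truncated gradients were used for phase retrieval in \cite{cc17}, and a uniform estimate for sign gradients appears in \cite{mf21}. Hegde, Indyk and Schmidt \cite{his16} replaced exact projections by approximate ones. Soltani and Hegde \cite{sh17} did so for symmetric rank-$1$ measurements, with fresh samples in each iteration. We take from them the idea of applying the gradient to a thin matrix without forming it. Lemma~\ref{lem:power} extends the analysis of the power scheme in \cite{hmt11} from the largest singular value of the residual to all of them.

\paragraph{Lower Bounds via Matrix Multiplication}
Strassen \cite{str73} extracted bilinear algorithms from programs with divisions by Taylor expansion. Baur and Strassen \cite{bs83} showed that a gradient costs only a constant factor more than the function. B\"urgisser, Karpinski and Lickteig \cite{bkl91} proved, for computation trees, that several exact problems of linear algebra are as hard as matrix multiplication. We follow this line. Our setting has two further difficulties: the output is only approximate, and the input $b$ already contains part of a matrix product. For the second we use the symmetries of matrix multiplication, in the spirit of \cite{kk19}.

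\paragraph{Roadmap.}
Section~\ref{sec:tech} outlines the proofs and Section~\ref{sec:prel} collects tools. Section~\ref{sec:ana} presents the algorithm and its convergence theorem. Section~\ref{sec:good} treats the measurements, Section~\ref{sec:shrink} analyzes one iteration, and Section~\ref{sec:cost} bounds its cost. Sections~\ref{sec:lb} and~\ref{sec:read} prove the lower bounds.

\section{Technique Overview}\label{sec:tech}

We describe the three main ideas in the order in which they are used.

\subsection{Clipping Implies Optimal Sample Complexity}
Let $W$ be the current iterate and $\Delta=W_*-W$. The squared loss does not concentrate uniformly over low-rank $\Delta$, because $\Delta$ may align with a single $x_iy_i^\top$. The Huber loss is Lipschitz, so it does concentrate with $O(dk)$ samples. For a large constant threshold, its mean is close to $\frac12\|\Delta\|_F^2$ on a fixed ball. A convex function that is uniformly close to a quadratic also has nearly the same gradient. Hence the clipped gradient $G$ satisfies
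\begin{align*}
\|G-\Delta\|_{(2k)}\le0.06\|\Delta\|_F,
\end{align*}
where $\|\cdot\|_{(2k)}$ is the $\ell_2$ norm of the $2k$ largest singular values. This holds for all iterates at once, so the samples can be reused.

\subsection{A Singular Value Bound Implies a Fast Iteration}
We must reduce $Z=W+G$ to rank $k$ without writing it down. Converting the usual spectral or Frobenius guarantee for an approximate SVD to the norm $\|\cdot\|_{(2k)}$ loses a factor $\sqrt k$ or $\sqrt{d/k}$. We show that $O(\log d)$ rounds of subspace iteration produce a projector $P$ with
\begin{align*}
\sigma_j((I-P)Z)\le2\sigma_{k+j}(Z)\qquad\text{for all }j.
\end{align*}
Then only a factor $3$ is lost, and each round needs only thin matrix products.

\subsection{Differentiating the Algorithm Implies a Lower Bound}
Give an algorithm the warm start $UV^\top$, let the truth be $(U+\tau\Delta)V^\top$, and send $\tau\to0$. To learn a constant fraction of $\Delta$, the algorithm must be sensitive at scale $\tau$ to $\Omega(dk)$ of the numbers $b_i$. Its values stay stable, however, if $y_i$ moves and $b_i$ moves consistently. By the chain rule, the ratio of the derivatives with respect to $y_i$ and $b_i$ then reveals $U^\top x_i$. The Baur--Strassen theorem computes all these derivatives together, which yields a product of shape $\Omega(dk)\times d\times k$.

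The resulting program needs $b$ as advice, and computing $b$ is itself expensive. But the advice spans only a $1/k$ fraction of the output space. We project that fraction away and recover it from a few symmetric copies of the program.

\section{Preliminary}\label{sec:prel}

Section~\ref{sec:not} fixes notation. Sections~\ref{sec:rand} and~\ref{sec:alg} list standard facts. Section~\ref{sec:model} defines the computation model, and Section~\ref{sec:mm} covers matrix multiplication.

\subsection{Notations}\label{sec:not}
We write $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for the singular values of $A$, padded with zeros. The spectral and Frobenius norms are $\|A\|$ and $\|A\|_F$. We set $\langle A,B\rangle:=\tr[A^\top B]$ and $\|A\|_{(r)}:=(\sum_{j\le r}\sigma_j(A)^2)^{1/2}$. A Gaussian matrix has independent $\N(0,1)$ entries. The notation $\wt O$ hides logarithmic factors.

For $\lambda\ge0$, the clipping function and the Huber loss are
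\begin{align*}
\psi_\lambda(u):=\max\{-\lambda,\min\{u,\lambda\}\},\qquad h_\lambda(u):=\tfrac12u^2-\tfrac12\max\{|u|-\lambda,0\}^2.
\end{align*}
The function $h_\lambda$ is convex and $\lambda$-Lipschitz, with derivative $\psi_\lambda$. We apply $\psi_\lambda$ to vectors entrywise.

\subsection{Randomness Facts}\label{sec:rand}
\begin{fact}\label{fac:rand}
The following hold.
\begin{itemize}
\item Part 1 (Bernstein, \cite[Section 2.8]{ver18}). For all $K,u>0$ there is $c>0$ such that i.i.d.\ variables with $\E[e^{|\xi_i|/K}]\le3$ satisfy $\Pr[|\frac1m\sum_{i=1}^m\xi_i-\E[\xi_1]|>u]\le2e^{-cm}$.
\item Part 2. If $g\sim\N(0,1)$ and $u>0$, then $\Pr[|g|\le u]\le u$.
\item Part 3 (Anderson's inequality). If $g\sim\N(0,I_n)$ and $v$ is fixed, then $\Pr[\|g-v\|_2\le u]\le\Pr[\|g\|_2\le u]$.
\end{itemize}
\end{fact}

\subsection{Algebra Facts}\label{sec:alg}
\begin{fact}\label{fac:alg}
The following hold.
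\begin{itemize}
\item Part 1. $\|A\|_{(r)}=\max\{\langle A,N\rangle:\rank(N)\le r,\ \|N\|_F=1\}$. This is a norm, and it equals $\|A\|_F$ when $\rank(A)\le r$.
\item Part 2 (Weyl). If $\rank(B)\le k$, then $\sigma_{k+j}(A)\le\sigma_j(A-B)$.
\item Part 3. $\sigma_j(BAC)\le\|B\|\sigma_j(A)\|C\|$. If $\|A^\top v\|_2\ge u\|v\|_2$ on a $j$-dimensional subspace, then $\sigma_j(A)\ge u$.
\item Part 4 (Jensen). If $A\succeq0$, $\|v\|_2=1$ and $q\ge1$, then $v^\top A^qv\ge(v^\top Av)^q$.
\end{itemize}
\end{fact}

\begin{lemma}[Lemma 3.1 in \cite{cp11}]\label{lem:net}
Let $r\le d$ and $\gamma\in(0,1)$. The set of $d\times d$ matrices with rank at most $r$ and unit Frobenius norm contains a $\gamma$-net, in Frobenius norm, of size at most $(9/\gamma)^{(2d+1)r}$.
\end{lemma}

\subsection{Computation Model}\label{sec:model}
\begin{definition}[Algebraic computation tree]
An algebraic computation tree is a finite rooted tree with three kinds of nodes.
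\begin{itemize}
\item A value node loads one input entry or a real constant, or applies one of $+,-,\times,\div$ to values of ancestors. Division by zero counts as failure.
\item A test node branches three ways on the sign of an ancestor's value.
\item A leaf outputs a list of values of ancestors.
\end{itemize}
The time of the tree is its depth. A randomized tree has extra inputs, called coins, which are drawn from a fixed distribution independently of everything else.
\end{definition}

A straight-line program is such a computation without tests. Its \emph{length} over a field $\mathbb F$ is its number of multiplications and divisions, where constants in $\mathbb F$ and $\mathbb F$-linear combinations are free.

\begin{lemma}[\cite{bs83}; see {\cite[Chapter 7]{bcs97}}]\label{lem:bs}
Suppose a straight-line program of length $\ell$ over $\mathbb F$ computes a rational function $f$. Then reverse differentiation gives a program of length at most $3\ell$ for all first partial derivatives of $f$. It divides only by values that the original program divides by.
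\end{lemma}

\subsection{Matrix Multiplication}\label{sec:mm}
Let $\Tmat(n_1,n_2,n_3)$ be the least number of arithmetic operations for an $n_1\times n_2\times n_3$ matrix product. Permuting the arguments changes it by at most a constant factor. The exponent $\omega$ is defined by $\Tmat(d^{a_1},d^{a_2},d^{a_3})=d^{\omega(a_1,a_2,a_3)+o(1)}$.

The rank of a real bilinear map $B$ is the least $r$ such that $B(u,v)=\sum_{l=1}^r\phi_l(u)\phi'_l(v)w_l$ for linear forms $\phi_l,\phi'_l$ and vectors $w_l$. The border rank $\BR(B)$ is the least $r$ such that $B$ is a limit of maps of rank at most $r$. It is subadditive, and composing with linear maps does not increase it. We write $\BR(n_1,n_2,n_3)$ for the border rank of matrix multiplication.

\begin{lemma}[\cite{bin80,lr83}; see {\cite[Chapters 15 and 20]{bcs97}}]\label{lem:bini}
For fixed $a_1,a_2,a_3>0$, we have $\BR(\lceil d^{a_1}\rceil,\lceil d^{a_2}\rceil,\lceil d^{a_3}\rceil)\ge d^{\omega(a_1,a_2,a_3)-o(1)}$.
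\end{lemma}

\begin{lemma}[Theorem 1.1 in \cite{uzn26}, Theorem 1.2 in \cite{abz26}, building on \cite{ope26}]\label{lem:rect}
If $a_1\ge a_2\ge a_3>0$, then
\begin{align*}
\omega(a_1,a_2,a_3)\le a_1+a_2+\frac{\max\{a_3(a_1+a_2)-a_1a_2,0\}^2}{4a_1a_2a_3}.
\end{align*}
\end{lemma}

\section{Analysis}\label{sec:ana}

Section~\ref{sec:defs} gives the algorithm, and Section~\ref{sec:ops} states what we need from the measurements. Section~\ref{sec:mainres} derives convergence from the induction step in Section~\ref{sec:ind}.

\subsection{Definitions}\label{sec:defs}
We fix the constants $\eta:=10^{-4}$ and $L:=2000$, which we have not optimized.

\begin{definition}[Measurements]
Let $X,Y\in\R^{m\times d}$ have rows $x_i^\top$ and $y_i^\top$. Define $\A:\R^{d\times d}\to\R^m$ by $\A(W)_i:=x_i^\top Wy_i$. Its adjoint is $\A^*(w)=X^\top\diag(w)Y$.
\end{definition}

\begin{definition}[Clipped gradient]\label{def:grad}
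Given $b\in\R^m$ and $W\in\R^{d\times d}$, define
\begin{align*}
r:=b-\A(W),\qquad s:=\|r\|_1/m,\qquad G(W):=\tfrac1m\A^*(\psi_{Ls}(r)).
\end{align*}
\end{definition}

\begin{algorithm}[h]
\caption{Matrix sensing with clipped residuals}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{ClippedSensing}{$X,Y,b,k,\epsilon_0,\delta$}\Comment{Theorem~\ref{thm:main}}
\State $T\gets\lceil\log_4(1/\epsilon_0)\rceil$, \ $q\gets1+\lceil2\log_2(dT/\delta)\rceil$, \ $U_0,V_0\gets0\in\R^{d\times k}$
\For{$t=0$ to $T-1$}
\State $r\gets b-\A(U_tV_t^\top)$, \ $s\gets\|r\|_1/m$, \ $w\gets\psi_{Ls}(r)$
\State Let $Z$ denote $U_tV_t^\top+\frac1mX^\top\diag(w)Y$\Comment{$Z$ is never formed}
\State Draw a fresh Gaussian $S\in\R^{d\times k}$ and set $K\gets(ZZ^\top)^qS$
\State $U_{t+1}\gets$ Gram--Schmidt on the columns of $K$, without normalization
\State $\Lambda\gets(U_{t+1}^\top U_{t+1})^\dagger$\Comment{diagonal; zero columns are allowed}
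\State $V_{t+1}\gets Z^\top U_{t+1}\Lambda$
\EndFor
\State\Return $U_T,V_T$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Write $W_t:=U_tV_t^\top$. In iteration $t$ we have $Z=W_t+G(W_t)$ and $W_{t+1}=PZ$. Here $P=U_{t+1}\Lambda U_{t+1}^\top$ is the orthogonal projector onto the column span of $K$.

\subsection{Operators}\label{sec:ops}
\begin{definition}[Good operator]\label{def:good}
We call $\A$ good if every $N\in\R^{d\times d}$ of rank at most $4k$ satisfies the following.
\begin{itemize}
\item Part 1. $\frac12\|N\|_F\le\frac1m\|\A(N)\|_1\le2\|N\|_F$.
\item Part 2. If $\|N\|_F\le5$, then $|\frac1m\sum_{i=1}^mh_L(\A(N)_i)-\frac12\|N\|_F^2|\le\eta$.
\end{itemize}
\end{definition}

\subsection{Main Result}\label{sec:mainres}
Let $C_1:=(2L+2)L/\eta+2$.

\begin{theorem}[Convergence part of Theorem~\ref{thm:main}]\label{thm:conv}
Suppose that
\begin{itemize}
\item $\A$ is good (Definition~\ref{def:good}),
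\item $b=\A(W_*)+e$ with $\rank(W_*)\le k$, and $\nu:=\|e\|_1/m$.
\end{itemize}
Then, with probability at least $1-\delta$ over its coins, Algorithm~\ref{alg:main} satisfies
\begin{align*}
\|W_T-W_*\|_F\le\epsilon_0\|W_*\|_F+4C_1\nu.
\end{align*}
\end{theorem}
\begin{proof}
By a union bound, the conclusion of Lemma~\ref{lem:ind} holds in all $T$ iterations with probability at least $1-\delta$. Since $W_0=0$, induction gives
\begin{align*}
\|W_T-W_*\|_F\le4^{-T}\|W_*\|_F+3C_1\nu\sum_{t\ge0}4^{-t}\le\epsilon_0\|W_*\|_F+4C_1\nu.
\end{align*}
\end{proof}

\subsection{Main Induction Hypothesis}\label{sec:ind}
\begin{lemma}\label{lem:ind}
Assume the conditions of Theorem~\ref{thm:conv}, and fix any $U_t,V_t\in\R^{d\times k}$. With probability at least $1-\delta/T$,
\begin{align*}
\|W_{t+1}-W_*\|_F\le\tfrac14\|W_t-W_*\|_F+3C_1\nu.
\end{align*}
\end{lemma}
\begin{proof}
The sketch $S$ is independent of $Z$, so Lemma~\ref{lem:power} applies with failure probability $\delta/T$. When it succeeds, Part 2 of Fact~\ref{fac:alg} gives
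\begin{align}\label{eq:dom}
\sigma_j((I-P)Z)\le2\sigma_{k+j}(Z)\le2\sigma_j(Z-W_*)\qquad\text{for all }j.
\end{align}
Therefore
\begin{align*}
\|W_{t+1}-W_*\|_F=&~\|PZ-W_*\|_{(2k)}\\
\le&~\|(I-P)Z\|_{(2k)}+\|Z-W_*\|_{(2k)}\\
\le&~3\|G(W_t)-(W_*-W_t)\|_{(2k)}\\
\le&~0.18\|W_t-W_*\|_F+3C_1\nu,
\end{align*}
where the first step uses $\rank(PZ-W_*)\le2k$, the second is the triangle inequality, the third uses Eq.~\eqref{eq:dom} and $Z=W_t+G(W_t)$, and the last is Lemma~\ref{lem:grad}.
\end{proof}

\section{Gaussian Measurements Are Good}\label{sec:good}

Section~\ref{sec:tools} studies a single measurement. Section~\ref{sec:unif} makes the estimates uniform over low-rank matrices.

\subsection{Tools for Gaussian}\label{sec:tools}
\begin{lemma}\label{lem:mom}
Let $x,y\sim\N(0,I_d)$ be independent, let $\|N\|_F=1$, and let $\xi:=x^\top Ny$.
\begin{itemize}
\item Part 1. $2/\pi\le\E[|\xi|]\le1$ and $\E[e^{|\xi|/2}]\le3$.
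\item Part 2. For $0\le\theta\le5$, we have $|\E[h_L(\theta\xi)]-\theta^2/2|\le\eta/2$.
\end{itemize}
\end{lemma}
\begin{proof}
By rotation invariance we may take $\xi=\sum_j\sigma_jg_jg'_j$, with independent standard Gaussians $g_j,g_j'$ and $\sum_j\sigma_j^2=1$. Given the $g_j$, the variable $\xi$ is centered Gaussian with variance $v:=\sum_j\sigma_j^2g_j^2$. Jensen's inequality gives $\sqrt v\ge\sum_j\sigma_j^2|g_j|$ and $v^2\le\sum_j\sigma_j^2g_j^4$. In particular, $\E[\xi^2]=1$ and $\E[\xi^4]=3\E[v^2]\le9$.

\textbf{Proof of Part 1.} We have $1\ge\E[|\xi|]=\sqrt{2/\pi}\,\E[\sqrt v]\ge2/\pi$. By symmetry,
\begin{align*}
\E[e^{|\xi|/2}]\le2\E[e^{\xi/2}]=2\prod_j(1-\sigma_j^2/4)^{-1/2}\le2(3/4)^{-1/2}\le3.
\end{align*}

\textbf{Proof of Part 2.} Since $|u|-L\le u^2/(4L)$, we have $0\le u^2/2-h_L(u)\le u^4/(32L^2)$. The bias is therefore at most $9\cdot5^4/(32L^2)\le\eta/2$.
\end{proof}

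\subsection{Main Result}\label{sec:unif}
\begin{theorem}[Sample complexity part of Theorem~\ref{thm:main}]\label{thm:good}
There is an absolute constant $C$ such that, if $X,Y$ are independent Gaussian matrices and $m\ge Cdk$, then $\A$ is good with probability at least $1-e^{-dk}$.
\end{theorem}
\begin{proof}
Let $\mathcal S$ be the set of matrices with rank at most $4k$ and unit Frobenius norm. Let $\gamma:=\eta/(200L)$. By Lemma~\ref{lem:net}, $\mathcal S$ contains a $\gamma$-net $\mathcal S_0$ of size $e^{O(dk)}$. Let $\mathcal B_0$ consist of the matrices $j\gamma N$ with $N\in\mathcal S_0$ and integers $0\le j\le5/\gamma$. Write $H(N):=\frac1m\sum_ih_L(\A(N)_i)$.

Since $0\le h_L(u)\le L|u|$, Lemma~\ref{lem:mom} lets us apply Bernstein's inequality with absolute constants at every point of $\mathcal S_0$ and $\mathcal B_0$. Except with probability $e^{O(dk)-cm}$, we get
\begin{align}
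0.6\le\tfrac1m\|\A(N)\|_1\le1.1&\qquad\text{for all }N\in\mathcal S_0,\label{eq:net1}\\
|H(N)-\tfrac12\|N\|_F^2|\le3\eta/4&\qquad\text{for all }N\in\mathcal B_0.\label{eq:net2}
\end{align}
For large $C$ the failure probability is at most $e^{-dk}$. We now check the two parts of Definition~\ref{def:good}.

\textbf{Proof of Part 1.} Let $\mu:=\max_{N\in\mathcal S}\frac1m\|\A(N)\|_1$. The SVD splits a matrix $D$ of rank at most $8k$ into two matrices of rank at most $4k$ and norm at most $\|D\|_F$. Hence
\begin{align}\label{eq:split}
\tfrac1m\|\A(D)\|_1\le2\mu\|D\|_F.
\end{align}
Comparing with the nearest net point and using Eq.~\eqref{eq:net1}, we get $\mu\le1.1+2\gamma\mu$, so $\mu\le2$. The same comparison gives $\frac1m\|\A(N)\|_1\ge0.6-4\gamma\ge1/2$ on $\mathcal S$.

\textbf{Proof of Part 2.} A matrix $N$ with rank at most $4k$ and $\|N\|_F\le5$ is within $6\gamma$ of some $N_0\in\mathcal B_0$. By Eq.~\eqref{eq:split}, $|H(N)-H(N_0)|\le24L\gamma$. Also $|\frac12\|N\|_F^2-\frac12\|N_0\|_F^2|\le30\gamma$. These two errors sum to at most $\eta/4$, and Eq.~\eqref{eq:net2} finishes the proof.
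\end{proof}

\section{One Shrinking Step}\label{sec:shrink}

This section proves the two estimates used in Lemma~\ref{lem:ind}. Section~\ref{sec:G} handles the gradient and Section~\ref{sec:P} handles the projection.

\subsection{Upper Bound on the Gradient Error}\label{sec:G}
\begin{lemma}\label{lem:grad}
Assume the conditions of Theorem~\ref{thm:conv}. Let $\rank(W)\le k$ and $\Delta:=W_*-W$. Then
\begin{align*}
\|G(W)-\Delta\|_{(2k)}\le0.06\|\Delta\|_F+C_1\nu.
\end{align*}
\end{lemma}
\begin{proof}
Let $r$, $s$ and $G=G(W)$ be as in Definition~\ref{def:grad}. Since $r=\A(\Delta)+e$, Part 1 of Definition~\ref{def:good} gives
\begin{align}\label{eq:scale}
\|\Delta\|_F\le2(s+\nu)\qquad\text{and}\qquad s\le2\|\Delta\|_F+\nu.
\end{align}
Fix $N$ with $\rank(N)\le2k$ and $\|N\|_F=1$. By Part 1 of Fact~\ref{fac:alg}, it suffices to bound $\langle G-\Delta,N\rangle$.

\textbf{Case 1: $s\le L\nu/\eta$.} The clipped residuals are at most $Ls$ in absolute value, so $\langle G,N\rangle\le Ls\cdot\frac1m\|\A(N)\|_1\le2Ls$. By Eq.~\eqref{eq:scale}, $\langle G-\Delta,N\rangle\le(2L+2)s+2\nu\le C_1\nu$.

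\textbf{Case 2: $s>L\nu/\eta$.} Now $s>0$ and $\nu\le s$, so $\|\Delta/s\|_F\le4$. Define the convex function
\begin{align*}
f(B):=\frac1m\sum_{i=1}^mh_L(\A(B)_i+e_i/s).
\end{align*}
Since $s\psi_L(r/s)=\psi_{Ls}(r)$, we have $\nabla f(\Delta/s)=G/s$. The shifts $e_i/s$ change $f$ by at most $L\nu/s\le\eta$. Part 2 of Definition~\ref{def:good} therefore gives
\begin{align}\label{eq:quad}
|f(B)-\tfrac12\|B\|_F^2|\le2\eta\qquad\text{whenever }\rank(B)\le4k\text{ and }\|B\|_F\le5.
\end{align}
With $\theta:=0.02$, we obtain
\begin{align*}
\langle G/s,N\rangle\le&~\theta^{-1}\big(f(\Delta/s+\theta N)-f(\Delta/s)\big)\\
\le&~\langle\Delta/s,N\rangle+\theta/2+4\eta/\theta\\
=&~\langle\Delta/s,N\rangle+0.03,
\end{align*}
where the first step is convexity, the second applies Eq.~\eqref{eq:quad} twice, and the last inserts $\theta$ and $\eta$. By Eq.~\eqref{eq:scale}, $\langle G-\Delta,N\rangle\le0.03s\le0.06\|\Delta\|_F+0.03\nu$.
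\end{proof}

\subsection{Upper Bound on the Singular Values of the Residual}\label{sec:P}
\begin{lemma}\label{lem:power}
Suppose that
\begin{itemize}
\item $Z\in\R^{d\times d}$ is fixed and $S\in\R^{d\times k}$ is Gaussian,
\item $\delta'\in(0,1)$ and $q\ge1+2\log_2(d/\delta')$ is an integer,
\item $P$ is the orthogonal projector onto the column span of $(ZZ^\top)^qS$.
\end{itemize}
Then, with probability at least $1-\delta'$, we have $\sigma_j((I-P)Z)\le2\sigma_{k+j}(Z)$ for all $j\ge1$.
\end{lemma}
\begin{proof}
Let $M:=(ZZ^\top)^q$, and let $Q\in\R^{d\times k}$ hold the top $k$ left singular vectors of $Z$. The matrix $S_1:=Q^\top S$ is a $k\times k$ Gaussian matrix, and it is almost surely invertible. Define $J:=I-SS_1^{-1}Q^\top$.

We first bound $\|J\|$. By Markov's inequality, $\|S\|_F^2\le2dk/\delta'$ except with probability $\delta'/2$. The norm of a row of $S_1^{-1}$ is the inverse distance from one column of $S_1$ to the span of the others. It is thus distributed as $1/|g|$ with $g\sim\N(0,1)$. By Part 2 of Fact~\ref{fac:rand}, all rows have norm at most $2k/\delta'$ except with probability $\delta'/2$. On both events,
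\begin{align*}
\|J\|\le1+\sqrt{2dk/\delta'}\cdot2k^{1.5}/\delta'\le4(d/\delta')^3\le4^q.
\end{align*}

Since $(I-P)MS=0$ and $Q^\top J=0$, we have
\begin{align*}
(I-P)M=(I-P)MJ=(I-P)M(I-QQ^\top)J.
\end{align*}
The $j$-th singular value of $M(I-QQ^\top)$ is $\sigma_{k+j}(Z)^{2q}$. Part 3 of Fact~\ref{fac:alg} gives
\begin{align}\label{eq:pow}
\sigma_j((I-P)M)\le(2\sigma_{k+j}(Z))^{2q}.
\end{align}

Let $\sigma:=\sigma_j((I-P)Z)$. We may assume $\sigma>0$. Let $v$ be a unit vector in the span of the top $j$ left singular vectors of $(I-P)Z$. Then $(I-P)v=v$ and $\|Z^\top v\|_2\ge\sigma$. Hence
\begin{align*}
\|M(I-P)v\|_2\ge v^\top Mv\ge(v^\top ZZ^\top v)^q\ge\sigma^{2q},
\end{align*}
where the first step is Cauchy--Schwarz and the second is Part 4 of Fact~\ref{fac:alg}. By Part 3 of that fact, $\sigma_j((I-P)M)\ge\sigma^{2q}$. Comparing with Eq.~\eqref{eq:pow} proves the lemma.
\end{proof}

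\section{Cost per Iteration}\label{sec:cost}

We first count the operations in one iteration and then evaluate the exponent.

\begin{theorem}[Running time part of Theorem~\ref{thm:main}]\label{thm:cost}
If $m=O(dk)$, one iteration of Algorithm~\ref{alg:main} is a randomized algebraic computation tree with time $O(q\cdot\Tmat(dk,d,k))$.
\end{theorem}
\begin{proof}
The entries of $\A(U_tV_t^\top)$ are the inner products of corresponding rows of $XU_t$ and $YV_t$. Given these, $r$, $s$ and $w$ take $O(m)$ operations and comparisons. For $B\in\R^{d\times k}$, we evaluate
\begin{align*}
ZB=U_t(V_t^\top B)+\tfrac1mX^\top(\diag(w)(YB))
\end{align*}
in time $\Tmat(m,d,k)+\Tmat(d,m,k)+O(mk+dk^2)$, and similarly for $Z^\top B$. An iteration needs $2q+1$ such products. Gram--Schmidt and $\Lambda$ take $O(dk^2)$ operations and zero tests.

Splitting into $O(1)$ blocks shows that both $\Tmat$ terms are $O(\Tmat(dk,d,k))$. The other terms, and loading the input, cost $O(d^2k)$. This is also $O(\Tmat(dk,d,k))$, since that product depends on $d^2k$ inputs.
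\end{proof}

\begin{corollary}\label{cor:exp}
For $k=\lceil d^a\rceil$ with $a\in(0,1]$,
\begin{align*}
\Tmat(dk,d,k)\le d^{2+\chi(a)+o(1)}k,\qquad\chi(a):=\frac{\max\{a^2+a-1,0\}^2}{4(a^2+a)}.
\end{align*}
Here $\chi(a)=0$ for $a\le(\sqrt5-1)/2=0.618\ldots$, and $\chi(a)\le1/8$ always.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:rect} to $(1+a,1,a)$. The function $(u-1)^2/(4u)$ increases on $[1,2]$ and equals $1/8$ at $u=2$.
\end{proof}

The bounds for arbitrary $k$ in the introduction follow by rounding $\log_dk$ up to a fine grid.

\section{Lower Bound on the Cost per Iteration}\label{sec:lb}

Section~\ref{sec:lbmain} states the result and Section~\ref{sec:hard} builds the hard instance. Section~\ref{sec:active} shows that a successful algorithm is sensitive to many measurements. Section~\ref{sec:diff} turns it into a program for a matrix product with advice, and Section~\ref{sec:advice} removes the advice.

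\subsection{Main Result}\label{sec:lbmain}
\begin{definition}[Shrinking step]\label{def:step}
Let $\rho\in(0,1)$. Consider a randomized algebraic computation tree with input $(X,Y,b,U,V)$, where $U,V\in\R^{d\times k}$, and output $U',V'\in\R^{d\times k'}$, where $k'\le d$. It is a $\rho$-shrinking step if the following holds for some $\zeta>0$.

Fix any $W_*$ of rank $k$ with nonzero singular values in $[1,2]$, and any $U,V$ with $\|UV^\top-W_*\|_F\le\zeta$. Let $X,Y$ be independent Gaussian matrices and $b=\A(W_*)$. Then, with probability at least $1/2$,
\begin{align}\label{eq:succ}
\|U'V'^\top-W_*\|_F\le\rho\|UV^\top-W_*\|_F.
\end{align}
\end{definition}

\begin{theorem}\label{thm:lb}
Fix $\rho\in(0,1)$, and let $d$ be sufficiently large. For all $2\le k\le d$ and all $m$, the time $\T$ of a $\rho$-shrinking step satisfies
\begin{align*}
\T=\Omega\Big(d^2k+\frac{\log k}{\log d}\cdot\BR(dk,d,k)\Big),
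\end{align*}
where the constant depends only on $\rho$.
\end{theorem}
\begin{proof}
Throughout this section, let
\begin{align*}
n:=\lceil(1-\rho^2)dk/2\rceil.
\end{align*}
Lemma~\ref{lem:diff} gives $\T\ge nd=\Omega(d^2k)$ and a program of length $\ell=O(\T+d^2k)=O(\T)$. Then
\begin{align*}
\BR(dk,d,k)\le&~\lceil dk/n\rceil\cdot\BR(n,d,k)\\
\le&~\lceil dk/n\rceil\cdot(2+\log_kn)\cdot2\ell\\
=&~O(\T\log d/\log k),
\end{align*}
where the first step splits the rows into blocks, the second uses Lemmas~\ref{lem:hess} and~\ref{lem:sym}, and the last uses $n\le d^2$.
\end{proof}

\begin{corollary}\label{cor:tight}
Fix $a\in(0,1]$ and $\rho\in(0,1)$, and let $k=\lceil d^a\rceil$. Every $\rho$-shrinking step takes time at least $d^{\omega(1+a,1,a)-o(1)}$. There is a $\frac14$-shrinking step with $m=O(dk)$ and time $d^{\omega(1+a,1,a)+o(1)}$.
\end{corollary}
\begin{proof}
The lower bound combines Theorem~\ref{thm:lb} with Lemma~\ref{lem:bini}. For the upper bound, run one iteration of Algorithm~\ref{alg:main} with constant $\epsilon_0$ and $\delta$, and use Lemma~\ref{lem:ind} and Theorems~\ref{thm:good} and~\ref{thm:cost}.
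\end{proof}

\subsection{The Hard Instance}\label{sec:hard}
Let $V$ consist of the first $k$ columns of $I_d$, and let $z_i:=V^\top y_i$ be the first $k$ coordinates of $y_i$. Draw $U$ uniformly from the Frobenius ball of radius $1/4$ around $\frac32V$. Independently draw Gaussian matrices $\Delta\in\R^{d\times k}$, $X$ and $Y$. The tuple $p:=(X,Y,U,\Delta)$ has a density. For $\tau>0$, set
\begin{align}\label{eq:sub}
W_*:=(U+\tau\Delta)V^\top,\qquad b_i=x_i^\top(U+\tau\Delta)z_i.
\end{align}

The promise in Definition~\ref{def:step} holds once $\tau\|\Delta\|_F\le\min\{\zeta,1/4\}$. So Eq.~\eqref{eq:succ} has probability at least $1/2-o(1)$ as $\tau\to0$. Let $\mathcal E$ be the event that it holds at $\tau=1/j$ for infinitely many integers $j$. The reverse Fatou lemma gives $\Pr[\mathcal E]\ge1/2$. We fix the coins so that $\Pr_p[\mathcal E]\ge1/2$, and we treat the coins and $V$ as constants. The tree is now deterministic, with inputs $(X,Y,U,b)$.

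Extend each leaf so that it outputs $D:=U'(V'^\top V)-U$. This adds $O(d^2k)$ nodes to each path and loads no entry of $X$. Since $D-\tau\Delta=(U'V'^\top-W_*)V$, Eq.~\eqref{eq:succ} implies
\begin{align}\label{eq:D}
\|D/\tau-\Delta\|_F\le\rho\|\Delta\|_F.
\end{align}

We will run the tree symbolically, with $p$ and $\tau$ as indeterminates.

\begin{definition}[Order]
A nonzero $f\in\R(p,\tau)$ has a Laurent expansion $f=\sum_{j\ge j_0}c_j\tau^j$ with $c_j\in\R(p)$ and $c_{j_0}\ne0$. Set $\ord(f):=j_0$ and $\lc(f):=c_{j_0}$, and set $\ord(0):=\infty$. The order of a vector is the least order of an entry.
\end{definition}

Derivatives with respect to $p$ act on each coefficient separately. Hence they never decrease the order.

\begin{definition}[Substitution and active indices]
For a polynomial $g$ in $(X,Y,U,b,\tau)$, let $\ov g\in\R[p,\tau]$ be the result of substituting Eq.~\eqref{eq:sub} for $b$. Let $\mathcal R$ be the ring of quotients $g=g_1/g_2$ of such polynomials with $\ov{g_2}\ne0$, and set $\ov g:=\ov{g_1}/\ov{g_2}$.

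An index $i\in[m]$ is \emph{active} for $g\in\mathcal R$ if $\ov g\ne0$ and $\ord(\ov{\partial_{b_i}g})<\ord(\ov g)$.
\end{definition}

The map $g\mapsto\ov g$ is a ring homomorphism. The ring $\mathcal R$ is closed under partial derivatives, and under division by any $g$ with $\ov g\ne0$. The chain rule gives
\begin{align}
\nabla_\Delta\ov g=&~\tau\sum_{i=1}^m\ov{\partial_{b_i}g}\cdot x_iz_i^\top,\label{eq:c1}\\
\nabla_{x_i}\ov g=&~\ov{\nabla_{x_i}g}+\ov{\partial_{b_i}g}\cdot(U+\tau\Delta)z_i,\label{eq:c2}\\
\nabla_{z_i}\ov g=&~\ov{\nabla_{z_i}g}+\ov{\partial_{b_i}g}\cdot(U+\tau\Delta)^\top x_i.\label{eq:c3}
\end{align}

Going down from the root, call a node \emph{live} if the path up to and including it never divides by a value $g$ with $\ov g=0$. By induction, each live value node $v$ computes some $g_v\in\mathcal R$. An index is active for a live leaf if it is active for some $g_v$ on the path to that leaf.

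\subsection{Many Measurements Are Active}\label{sec:active}
We start with a standard fact about adaptive queries.

\begin{claim}\label{cla:query}
Suppose a deterministic procedure makes at most $n$ adaptive linear queries to the Gaussian matrix $\Delta$ and outputs $H$. If $d$ is large, then $\Pr[\|H-\Delta\|_F\le\rho\|\Delta\|_F]\le1/9$.
\end{claim}
\begin{proof}
By orthonormalizing and padding, we may assume that there are exactly $n$ orthonormal queries. Condition on the answers, which fixes $H$. By induction on the queries, the component of $\Delta$ orthogonal to them is standard Gaussian in dimension $dk-n$. Part 3 of Fact~\ref{fac:rand} and Chebyshev's inequality show that each of
\begin{align*}
\|H-\Delta\|_F^2\ge dk-n-6\sqrt{dk},\qquad\|\Delta\|_F^2\le dk+6\sqrt{dk}
\end{align*}
fails with overall probability at most $1/18$. For large $d$, the first bound exceeds $\rho^2$ times the second.
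\end{proof}

\begin{claim}\label{cla:lead}
Let $g\in\mathcal R$ with $\ov g\ne0$. For almost every fixed $(X,Y,U)$, the rational function $\lc(\ov g)$ depends on $\Delta$ only through the numbers $x_i^\top\Delta z_i$ with $i$ active for $g$.
\end{claim}
\begin{proof}
Compare the coefficients of $\tau^{\ord(\ov g)}$ in Eq.~\eqref{eq:c1}. The term of an inactive index has order at least $\ord(\ov g)+1$ and contributes nothing. Thus
\begin{align*}
\nabla_\Delta\lc(\ov g)=\sum_{i\text{ active}}\mu_i\,x_iz_i^\top\qquad\text{with }\mu_i\in\R(p).
\end{align*}
For almost every $(X,Y,U)$, this specializes to an identity of rational functions of $\Delta$. So $\lc(\ov g)$ has zero derivative in every direction orthogonal to the active matrices $x_iz_i^\top$. It is therefore a rational function of the projection of $\Delta$ onto their span.
\end{proof}

\begin{lemma}\label{lem:active}
Some live leaf has at least $n$ active indices.
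\end{lemma}
\begin{proof}
The tree is finite. So for almost every $p$, every nonzero $\ov{g_v}$ satisfies
\begin{align*}
\ov{g_v}(p,\tau)=\tau^{\ord(\ov{g_v})}\big(\lc(\ov{g_v})(p)+O(\tau)\big),\qquad\lc(\ov{g_v})(p)\ne0.
\end{align*}
For such $p$ and all small $\tau>0$, the numerical value at a live node $v$ is $\ov{g_v}(p,\tau)$. The run then follows one path, which is determined by the signs of the leading coefficients. If that path reaches a node that is not live, the run divides by zero.

On $\mathcal E$, the path therefore ends at a live leaf. By Eq.~\eqref{eq:D}, every entry of $\ov D$ at this leaf has order at least $1$. The limit $H:=\lim_{\tau\to0}\ov D(p,\tau)/\tau$ exists and satisfies $\|H-\Delta\|_F\le\rho\|\Delta\|_F$. An entry of $H$ is the leading coefficient if the order is $1$, and zero otherwise.

Suppose that every live leaf has fewer than $n$ active indices. Fix $(X,Y,U)$, and walk down the tree as follows. At each live value node $v$ with $\ov{g_v}\neq0$, query $x_i^\top\Delta z_i$ for each new active index $i$. By Claim~\ref{cla:lead}, this determines $\lc(\ov{g_v})$ almost surely. Follow the tests using these coefficients, and output $H$ at the leaf. Stop and output $0$ if a node is not live, if a required value is undefined, or if more than $n$ queries would be needed.

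This procedure makes at most $n$ queries, and on $\mathcal E$ it almost surely outputs $H$. Claim~\ref{cla:query} gives $\Pr[\mathcal E]\le1/9$, a contradiction.
\end{proof}

\subsection{The Gradient Computes a Matrix Product}\label{sec:diff}
Fix a leaf as in Lemma~\ref{lem:active}, and a set $\mathcal I$ of exactly $n$ of its active indices.

\begin{lemma}\label{lem:diff}
The following hold.
\begin{itemize}
\item Part 1. $\T\ge nd$.
\item Part 2. There is a straight-line program over $\R(\tau)$ with inputs $(X,Y,U,b)$ and length $\ell=O(\T+d^2k)$. Each of its divisors $g$ lies in $\mathcal R$ and has $\ov g\ne0$. It outputs vectors $F_i\in\mathcal R^k$, for $i\in\mathcal I$, with $\ord(\ov{F_i}-U^\top x_i)\ge1$.
\end{itemize}
\end{lemma}
\begin{proof}
For real numbers $\lambda_v$, define
\begin{align*}
\Gamma:=\sum_v\lambda_v\tau^{-\ord(\ov{g_v})}g_v,
\end{align*}
where $v$ ranges over the value nodes on the path with $\ov{g_v}\ne0$. Then $\ord(\ov\Gamma)\ge0$. For $i\in\mathcal I$, the vectors $\lambda$ with $\ord(\ov{\partial_{b_i}\Gamma})\ge0$ form a linear subspace. It is proper because $i$ is active. Choose $\lambda$ outside these $n$ subspaces. For every $i\in\mathcal I$, we then have
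\begin{align}\label{eq:ords}
\ord(\ov{\partial_{b_i}\Gamma})\le-1,\qquad\ord(\nabla_{x_i}\ov\Gamma)\ge0,\qquad\ord(\nabla_{z_i}\ov\Gamma)\ge0.
\end{align}

\textbf{Proof of Part 1.} Every entry of $(U+\tau\Delta)z_i$ has order $0$. By Eqs.~\eqref{eq:c2} and~\eqref{eq:ords}, every entry of $\ov{\nabla_{x_i}\Gamma}$ has negative order, and so is nonzero. Thus $\Gamma$ depends on all $nd$ entries of $(x_i)_{i\in\mathcal I}$. The original tree must load each of them on this path.

\textbf{Proof of Part 2.} The path gives a program of length $\T+O(d^2k)$ for $\Gamma$. Lemma~\ref{lem:bs} computes its gradient with no new divisors. With $nk$ more divisions we get $F_i:=-\nabla_{z_i}\Gamma/\partial_{b_i}\Gamma$. These divisors have nonzero image by Eq.~\eqref{eq:ords}. Finally, Eq.~\eqref{eq:c3} gives
\begin{align*}
\ov{F_i}=U^\top x_i+\tau\Delta^\top x_i-\nabla_{z_i}\ov\Gamma\big/\ov{\partial_{b_i}\Gamma},
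\end{align*}
and the last two terms have order at least $1$ by Eq.~\eqref{eq:ords}.
\end{proof}

\subsection{Removing the Advice}\label{sec:advice}
Let $\MM:\R^{n\times d}\times\R^{d\times k}\to\R^{n\times k}$ denote matrix multiplication.

\begin{lemma}\label{lem:hess}
There is an orthogonal projector $\Pi$ on the space $\R^{n\times k}$, with kernel of dimension $n$, such that $\BR(\Pi\MM)\le2\ell$.
\end{lemma}
\begin{proof}
Choose a real point $p^0$ outside a null set, so that the following hold.
\begin{itemize}
\item For every divisor $g$ in Lemma~\ref{lem:diff}, $\ov g(p^0,\tau)$ is defined and nonzero for all small $\tau>0$.
\item Each $(\ov{F_i}-U^\top x_i)/\tau$ is analytic near $(p^0,0)$. This is possible because its order is nonnegative.
\end{itemize}
Fix a small real $\tau>0$. Let $X_{\mathcal I}\in\R^{n\times d}$ hold the rows indexed by $\mathcal I$, and freeze all coordinates of $p$ other than $(X_{\mathcal I},U)$ at $p^0$. Run the program with $b$ given by Eq.~\eqref{eq:sub}. Every value $f$ is then an analytic function of $(X_{\mathcal I},U)$ near $p^0$.

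Let $\mathrm d_Xf$ and $\mathrm d_Uf$ be the first derivatives of $f$ at $p^0$. Let $\beta(f)$ be its mixed second derivative there, a bilinear form in directions $(\dot X,\dot U)$. The map $\beta$ is linear. With all function values taken at $p^0$, we have
\begin{align*}
\beta(fg)=&~f\beta(g)+g\beta(f)+\mathrm d_Xf\otimes\mathrm d_Ug+\mathrm d_Xg\otimes\mathrm d_Uf,\\
g\beta(h)=&~\beta(f)-h\beta(g)-\mathrm d_Xh\otimes\mathrm d_Ug-\mathrm d_Xg\otimes\mathrm d_Uh\qquad\text{for }h=f/g.
\end{align*}
So each multiplication or division introduces at most two new rank-one forms. All constants and inputs have $\beta=0$, except that $\beta(b_i)=\dot x_i^\top\dot Uz_i$ for $i\in\mathcal I$.

Let $\MM_\tau$ be the bilinear map whose $(i,j)$ coordinate is $\beta$ of the $j$-th entry of $F_i$. By induction along the program,
\begin{align*}
\MM_\tau=B_\tau+\sum_{i\in\mathcal I}\beta(b_i)\,C_{i,\tau},
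\end{align*}
where $B_\tau$ has rank at most $2\ell$ and $C_{i,\tau}\in\R^{n\times k}$. Let $\Pi_\tau$ be an orthogonal projector whose kernel has dimension $n$ and contains all $C_{i,\tau}$. Then $\Pi_\tau\MM_\tau=\Pi_\tau B_\tau$ has rank at most $2\ell$.

By the second property of $p^0$, $\MM_\tau\to\MM$ as $\tau\to0$. By compactness, $\Pi_\tau$ converges along a subsequence to an orthogonal projector $\Pi$ of the same rank. Hence $\Pi\MM$ is a limit of maps of rank at most $2\ell$.
\end{proof}

\begin{lemma}\label{lem:sym}
Let $k\ge2$, and let $\Pi$ be an orthogonal projector on $\R^{n\times k}$ whose kernel $\mathcal K$ has dimension $n$. Then $\BR(\MM)\le(2+\log_kn)\cdot\BR(\Pi\MM)$.
\end{lemma}
\begin{proof}
Consider the isometries $\pi(C)=O_1CO_2$, where $O_1$ and $O_2$ are signed permutation matrices. Since $\pi^{-1}\MM(X,U)=\MM(O_1^\top X,UO_2^\top)$, the map $\pi\Pi\pi^{-1}\MM$ has the same border rank as $\Pi\MM$. The projector $\pi\Pi\pi^{-1}$ has kernel $\pi\mathcal K$.

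Write $P_{\mathcal L}$ for the orthogonal projector onto a subspace $\mathcal L$. If $\pi$ is uniformly random and $\|C\|_F=1$, the entries of $\pi(C)$ are centered and uncorrelated, with variance $1/(nk)$. Summing over an orthonormal basis of $\mathcal K$ gives $\E[P_{\pi\mathcal K}]=I/k$. So every subspace $\mathcal L$ satisfies
\begin{align*}
\E[\dim(\mathcal L\cap\pi\mathcal K)]\le\E[\tr[P_{\mathcal L}P_{\pi\mathcal K}]]=\dim(\mathcal L)/k.
\end{align*}
Starting from $\mathcal L=\mathcal K$, we can thus choose $\pi_1,\dots,\pi_r$ one at a time, with $r\le2+\log_kn$ and $\bigcap_j\pi_j\mathcal K=\{0\}$. Then $\Sigma:=\sum_j\pi_j\Pi\pi_j^{-1}$ is positive definite, and
\begin{align*}
\MM=\Sigma^{-1}\sum_{j=1}^r\pi_j\Pi\pi_j^{-1}\MM.
\end{align*}
Subadditivity of border rank completes the proof.
\end{proof}

\section{Lower Bound on the Number of Entries Read}\label{sec:read}

Our last result places no restriction on computation. The algorithm reads entries of $(X,Y,b)$ adaptively and may apply any measurable functions to them.

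\begin{theorem}\label{thm:read}
Let $d$ be sufficiently large and $1\le k\le d$. Let $X,Y$ be independent Gaussian matrices and $b=\A(W_*)$. Suppose that, for every fixed $W_*$ of rank $k$, a randomized algorithm outputs $W$ with $\|W-W_*\|_F\le d^{-20}\|W_*\|_F$ with probability at least $2/3$. Then $m\ge dk$, and the algorithm reads at least $d^2k$ entries in the worst case.
\end{theorem}
\begin{proof}
Suppose that one of the conclusions fails. Then every run touches at most $d^3$ samples and reads fewer than $dk$ of the vectors $x_i$ in full. The samples are i.i.d.\ given $W_*$. After renumbering them in the order in which they are first touched, we may assume $m\le d^3$.

Take $V$ and $z_i$ as in Section~\ref{sec:hard}, and let $W_*=UV^\top$ with $U$ Gaussian. Fix the coins so that the success probability over $(U,X,Y)$ is at least $2/3$. Let $\mathcal G$ be the event that
\begin{itemize}
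\item the algorithm succeeds,
\item all entries of $U,X,Y$ are at most $d$ in absolute value,
\item $|(Uz_i)_j|\ge d^{-9}$ for all $i\in[m]$ and $j\in[d]$.
\end{itemize}
The variable $|(Uz_i)_j|$ is distributed as $|g|\cdot\|z_i\|_2\ge|g|\cdot|z_{i,1}|$, for an independent standard Gaussian $g$. It is below $d^{-9}$ with probability at most $2d^{-4.5}$. A union bound gives $\Pr[\mathcal G]\ge2/3-o(1)$.

We define a map $\Phi$ on $\mathcal G$ that moves $W_*$ without changing the run. Call the set of positions of $X$ that the run reads its \emph{pattern}. Fewer than $dk$ rows are read in full. So there is $H\in\R^{d\times k}$ with $\|H\|_F=1$ and $x_i^\top Hz_i=0$ for all those rows. Choose $H$ by Gaussian elimination, as a function of those rows and $Y$. Let $\theta:=d^{-17}$ and $U':=U+\theta H$. In every other row $i$, let $j=j(i)$ be the first unread position, and replace $x_{i,j}$ by
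\begin{align}\label{eq:move}
x'_{i,j}:=x_{i,j}-\theta\,\frac{x_i^\top Hz_i}{(U'z_i)_j}.
\end{align}
The denominator is at least $d^{-9}/2$ in absolute value, because $\|z_i\|_2\le d^{1.5}$. Set $\Phi(U,X,Y):=(U',X',Y)$.

We have $x_i'^\top U'z_i=x_i^\top Uz_i$ for every $i$. So $b$, $Y$ and all entries of $X$ that were read are unchanged, and hence so are the run, the pattern and the output. The two ground truths are $\theta$ apart and have norm at most $d^2+1$. Since $\theta>2d^{-20}(d^2+1)$, the algorithm fails on $\Phi(\mathcal G)$.

It remains to bound $\Pr[\Phi(\mathcal G)]$ from below. Eq.~\eqref{eq:move} is affine in $x_{i,j}$, with slope
\begin{align*}
(Uz_i)_j/(U'z_i)_j=1+O(d^{-6.5}).
\end{align*}
The image determines the pattern and $H$, then $U$, and then each $x_{i,j(i)}$. Hence $\Phi$ is injective.

Fix the pattern and all coordinates other than $U$ and the $x_{i,j(i)}$. Then $H$ is constant, and $\Phi$ is the restriction of a smooth map with a triangular Jacobian. Its determinant is a product of at most $d^3$ slopes, so it is $1+o(1)$. Each $x_{i,j(i)}$ moves by at most $\theta\cdot d^3\cdot2d^9=2d^{-5}$. The logarithm of the Gaussian density therefore changes by $O(d^3\cdot d\cdot d^{-5}+\theta d^2)=o(1)$.

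Changing variables, integrating over the fixed coordinates and summing over patterns gives
\begin{align*}
\Pr[\Phi(\mathcal G)]\ge(1-o(1))\Pr[\mathcal G]\ge2/3-o(1).
\end{align*}
This contradicts the failure probability being at most $1/3$.
\end{proof}

\end{document}
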